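# Competing with the Best Join Trees in Hindsight for Multi-join Queries over Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system that evaluates a multi-join query over sliding windows usually estimates rates and join ratios, selects a join tree, and migrates when the estimates drift. We give two deterministic online algorithms for equi-joins that use no statistics. On every update sequence, their total running time is within a query-dependent factor of the cost of join trees chosen with full knowledge of the future, where the trees pay for the tuples they create and for migration. For tree (Berge-acyclic) queries on $n$ streams, *RotorJoin* achieves the factor $O(n^2)$ against all sequences of bushy trees without cross products, and it stores no intermediate results. The same factor holds against per-tuple routing and MJoin pipelines without cross products, and against semijoin propagation. For arbitrary queries, *RelayJoin* achieves the factor $2^{O(n^2)}$ against all sequences of join trees. It is also constant-competitive against plans that decide separately for each key what to materialize and which rule of a fixed nonrecursive program to use. Finally, on a workload with windows of size at most $w$, RotorJoin takes constant amortized time per update while every sequence of join trees needs $\Omega(\sqrt w)$.

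**Index Terms**—stream query, join query, sliding windows, adaptive optimization, competitive analysis, instance optimality

## I. INTRODUCTION

Monitoring applications combine readings from many sensors by joining sliding windows over their streams. The load that a server can sustain depends heavily on the order of these joins, and the best order changes with the data. Gomes and Choi [13] studied this problem for bushy join trees with stored intermediate results. They gave an NP-hardness result, an exponential optimal algorithm and a greedy heuristic, and they re-ran the optimizer periodically on fresh estimates.

The purpose of such a system is to do little more work than the best possible sequence of trees would have done. Even an exact optimizer does not ensure this, since its estimates can be wrong and a migration can be wasted by the next change in the streams. We show that the goal can be reached without choosing a tree at all. Our bounds hold on every input and count all the time that the algorithm spends.

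### A. Background and Motivation

Two examples show the decisions that an adaptive algorithm faces.

**Example 1** Consider $R_1(A)\bowtie R_2(A,B)\bowtie R_3(B)$. Let $X_1,X_2,Y_1,Y_2$ be disjoint sets of $2s$ values each. The window of $R_2$ is first filled with the $8s^2$ pairs in $(X_1\times Y_1)\cup(X_2\times Y_2)$. Then $R_1$ and $R_3$, with windows of size $s$, receive tuples alternately. Stream $R_1$ cycles through $X_1$, and $R_3$ cycles through $Y_2$.

The query never has a result, yet whichever two streams are joined first keep producing intermediate tuples. The work is avoidable. A tuple of $X_1\times Y_1$ could watch only $R_3$, where it has no partner, and a tuple of $X_2\times Y_2$ could watch only $R_1$. The difficulty is that a tuple cannot know which direction will stay blocked. In a larger query the obstruction may also be several joins away, so the choices of different tuples interact.

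RotorJoin gives each tuple and each join value one pointer. Whenever two of them point at each other, *both* turn to their next direction. We prove that this rule tracks the best pointers in hindsight.

**Example 2** Three streams of proximity readings are joined as $R_1(A,B)\bowtie R_2(B,C)\bowtie R_3(A,C)$. For a pair $(a,b)$, we can scan the tuples of $R_2$ with value $b$ and probe $R_3$, or scan the tuples of $R_3$ with value $a$ and probe $R_2$. When the pair expires, we can drop this state or keep it in case the pair returns. The best answers differ between pairs and depend on future arrivals.

RelayJoin competes with all such choices at once. Table I lists the guarantees of the two algorithms. All are amortized over the update sequence.

TABLE I. RUNNING TIME RELATIVE TO THE BEST CHOICE IN HINDSIGHT

| Queries | Benchmark | Factor | Result |
|---|---|---|---|
| Tree | Certificate changes plus output | $O(n)$ | Theorem 4.1 |
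| Tree | Join trees, routings and pipelines without cross products; semijoin propagation | $O(n^2)$ | Corollary 4.1 |
| Any | Per-key plans of a program with $c$ rules and height $h$ | $O((4c)^{h+1})$ | Theorem 5.1 |
| Any | All join trees | $2^{O(n^2)}$ | Corollary 5.1 |

Tree queries include the single-attribute joins used for the hardness result and the experiments in [13]. There is no conflict with that hardness result, because RotorJoin never outputs a join tree.

### B. Previous work

Trees of pipelined joins such as XJoin [20] store intermediate results, whereas MJoin [22] recomputes them for each arrival. Zhu et al. [25] give methods for migrating between trees. Eddies [3], [10] route each tuple separately. Guarantees are known for ordering filters once the statistics stabilize [4], and SkinnerDB [19] has regret bounds for join ordering on static data.

Yannakakis' algorithm [24] evaluates a static acyclic join in time linear in the input and output. Its dynamic versions [16], [23] propagate semijoins towards a fixed root. Conditional lower bounds rule out constant worst-case update time even for the query of Example 1 [5]. Later work bounds the update time for restricted update sequences [15], [23], or in terms of width measures of the query [1], [2]. These bounds are for the worst input in a class, and they are incomparable with ours.

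Our goal is instance optimality relative to a class of algorithms, in the sense of [11]. Minesweeper [17] obtains certificate-based bounds for static joins. The closest dynamic result is Veldhuizen's [21], which maintains a join in time proportional, up to logarithmic factors, to the change in the trace of one fixed algorithm with a fixed variable order. Adapton [14] and Noria [12] maintain computations on demand or in part. We know of no earlier stream join algorithm whose running time is bounded on every input by that of the best changing plan.

Several of our ideas have precedents. Our pointers resemble the justifications used in dynamic arc consistency [6], and cyclically advancing pointers come from the rotor-router model [18]. Brodal and Fagerberg [9] bound the time for maintaining a graph orientation by the changes made by any offline orientation, and our analysis is in that spirit. Bhattacharya et al. [7] obtain competitive bounds on the number of changes for packing and covering problems, leaving update time aside.

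## II. COST FUNCTION AND PROBLEM STATEMENT

The query is the natural join of $n\ge2$ streams $R_1,\dots,R_n$. We write $R_i$ also for the current window of the stream. Every tuple has an identifier, held in a private attribute and never reused.

The windows start empty. The input is a sequence of $m$ *updates*, each inserting or deleting one tuple. An arrival at a full count-based window is a deletion followed by an insertion, and we assume nothing else about expiry. After each update, and before seeing the next, an algorithm must report the results gained or lost. Let $\mathrm{OUT}$ be the total number of these reports.

Time is counted in word operations, dictionary accesses and tuple constructions. For a fixed query, each takes constant expected time with hashing, or $O(\log m)$ deterministic time with search trees.

For a set $S$ of streams, let $V_S(t)$ be their join after update $t$. We identify each node of a join tree with its set of streams. A *tree schedule* is a sequence $T_1,\dots,T_m$ of binary join trees, and $T_0$ denotes the set of leaves. A join node $S$ of $T_t$ with children $S',S''$ costs

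$$
c_t(S)=\begin{cases}|V_S(t)\setminus V_S(t-1)| & \text{if } S\in T_{t-1},\\ 1+|V_{S'}(t)|+|V_{S''}(t)|+|V_S(t)| & \text{otherwise.}\end{cases}\tag{1}
$$

The cost of the schedule is $m+\sum_t\sum_S c_t(S)$.

This treats the trees as having perfect hash indices. Failed comparisons, removal of intermediate results, statistics and optimization are free. Migration follows the moving state strategy [25] used in [13]. A node whose stream set occurs in the previous tree reuses its results, even if its children differ. Any other node reads its inputs and generates its results.

**Competitive Stream Join Problem:** Find an online algorithm whose running time on every update sequence is at most the least cost of a tree schedule for that sequence, times a factor that depends only on the query.

## III. LOWER BOUND RESULTS

A *join attribute* is one that belongs to at least two streams. Let $G$ be the bipartite graph connecting each stream to its join attributes. Throughout Sections III and IV we assume that $G$ is a tree, and we call the query a *tree query*. Then $G$ has $N\le 2n-1$ nodes.

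Any acyclic join in the sense of [24] can be rewritten in this form. Fix a tree on the streams in which the streams having any given attribute are connected, and use one composite attribute per edge. The comparisons below then concern plans that join along those edges.

### A. Certificates

An *item* is a tuple in a window, or a value of a join attribute that occurs in such a tuple. Each item sits at a node of $G$, and the *neighbors* of a tuple are its values. A result is a choice of one item per node such that adjacent nodes hold neighbors.

An item is *live* if it belongs to a result. It *extends beyond* an edge $e$ at its node if such a choice exists for its own node, holding that item, and all nodes on the far side of $e$. An item is live exactly when it extends beyond all its edges.

*Definition 3.1:* In a *labeling*, every item either is *marked* or *points* along one edge at its node. A marked item *claims* all its edges, and any other item claims the edge along which it points. Two neighbors are in *conflict* if both claim the edge between them and they are not both marked. A *certificate* is a labeling without conflicts in which every marked item is live.

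*Lemma 3.1:* In a certificate, an item that points along $e$ does not extend beyond $e$. Hence the marked items are exactly the live ones.

*Proof:* Suppose it extends beyond $e$. Its neighbor in the extension cannot claim $e$. That neighbor therefore points along an edge farther away, and it extends beyond that edge. Repeating the argument gives an endless walk without backtracking in a finite tree. ■

*Lemma 3.2:* Take a certificate and delete a tuple, together with any values that no longer occur. While some marked item has no marked neighbor across some edge, make it point along that edge. The outcome is a certificate, and every relabeled item belonged to a result that was lost.

*Proof:* A relabeling creates no conflict, since an unmarked neighbor claiming that edge would have been in conflict before. The items of a surviving result are never unmarked, since none of them can be the first. At the end, every marked item has a marked neighbor across each edge. As $G$ is a tree, every marked item is then live. ■

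Given one certificate after each update, count a *change* whenever an item appears, disappears or gets a different label. Let $\mathrm{CERT}$ be the least possible number of changes for the given input. Note that $\mathrm{CERT}\ge m$.

### B. Transformation from Join Plans to Certificates

A set of streams is *connected* if, with its join attributes, it induces a connected subgraph of $G$. A *partial result* is a tuple of $V_S$ for a connected $S$. It contains at most $N$ items. An attribute is *open* in it if the attribute belongs both to a stream in $S$ and to a stream outside $S$.

*Definition 3.2:* A *routing* is a set of partial results, called *members*, that includes all window tuples and all results. Each member that is not a result *waits* at one of its open attributes. We require the following.

> (R) If two or more members wait at $A$ and agree on $A$, and each stream having $A$ occurs in exactly one of them, then the join of some two of them is a member.

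An *entry* is a member together with its waiting attribute, if it has one.

When $A$ belongs to two streams, (R) says that matching tuples sent to the hash join on $A$ are joined. Routings thus model eddies, in which each intermediate tuple chooses its next operator.

We compare against four classes of methods, all of which may use knowledge of the future.

1) *Tree schedules without cross products.* Every node is connected. The cost is as in Section II.
2) *Routing schedules.* There is one routing after each update. The cost is the number of times an entry appears that was absent after the previous update.
3) *Pipelines*, as in MJoin. Each inserted tuple chooses an order of the streams that starts with its own and has connected prefixes. It pays for the partial results that contain it, over all prefixes.
4) *Semijoin propagation*, in the style of [16], [23]. The tree $G$ has a fixed root. For each item and each child edge, a bit records whether the item extends beyond that edge. The cost is $m+\mathrm{OUT}$ plus the number of bit flips.

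*Lemma 3.3:* Every routing determines a certificate with these properties. The label of a tuple depends only on the entries containing it. The label of a value depends only on the labels of its neighbors. A tuple contained in no other member points to the attribute at which it waits.

*Proof:* Let a member $u$ wait at $A$. A *continuation* of $u$ is a member that properly contains $u$ and whose additional streams all lie in components of $G-A$ containing no stream of $u$.

We define $\lambda$ on members by decreasing size. For a result, $\lambda=\top$. For $u$ waiting at $A$, use the first case that applies.

- If some continuation has $\lambda=B$, where $B\ne A$ is open in $u$, let $\lambda(u)$ be the first such $B$ in a fixed order.
- If some continuation has $\lambda=\top$, let $\lambda(u)=\top$.
- Otherwise let $\lambda(u)=A$.

So $\lambda(u)$ is $\top$ or an attribute open in $u$. Unless it is the attribute at which $u$ waits, or $u$ is a result, some continuation has the same $\lambda$.

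Mark a tuple $x$ if $\lambda(x)=\top$, and otherwise let it point to $\lambda(x)$. Following continuations shows that marked tuples are live. A value of $A$ points to the first stream of $A$ in which none of its neighbors claims the edge to $A$. If there is no such stream, the value is marked.

An unmarked value is in no conflict. For a marked value, it suffices to show that every neighbor claiming the edge to it is marked. This excludes conflicts and also shows that the value is live.

Suppose otherwise. Then we can pick one neighbor from each stream of $A$ so that all have $\lambda\in\{A,\top\}$ and at least one has $\lambda=A$. We modify this collection of members while preserving both properties. The members will always agree on $A$, and each stream of $A$ will occur in exactly one of them. While there are at least two members, none is a result, and one of two cases applies.

**Case 1:** Some member waits at $B\ne A$. Replace it by a continuation with the same $\lambda$. This adds no stream of $A$.

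**Case 2:** All members wait at $A$. By (R), the join $v$ of two of them, $u$ and $u'$, is in the routing, and it continues both. If $\lambda(v)$ were an attribute $B\ne A$, then $B$ would be open in $u$ or in $u'$. That member's $\lambda$ would be an attribute other than $A$, which is false. Hence $\lambda(v)\in\{A,\top\}$. If $\lambda(u)$ or $\lambda(u')$ is $A$, the definition also excludes $\lambda(v)=\top$. Replace $u$ and $u'$ by $v$.

Each step enlarges a member or merges two. We therefore end with one member that contains all streams of $A$ and has $\lambda=A$. But $A$ is not open in that member, a contradiction. ■

*Theorem 3.1:* For a tree query and any method in the four classes, $\mathrm{CERT}+\mathrm{OUT}=O(n\cdot\mathrm{cost})$.

*Proof:* Each class pays for every result gained, so $\mathrm{OUT}\le2\cdot\mathrm{cost}$. It remains to bound $\mathrm{CERT}$.

**Routing schedules.** Apply Lemma 3.3 after each update. An item changes only when an entry containing it appears or disappears. Hence $\mathrm{CERT}\le2N\cdot\mathrm{cost}$.

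**Tree schedules.** Sibling nodes share exactly one attribute, because $G$ is a tree. Let the members be the tuples of all nodes of $T_t$, each waiting at the attribute shared with the sibling node.

To check (R), take the deepest of the nodes holding the given members. Its sibling contains a stream of $A$, so it meets another of these nodes. That node is no deeper and is disjoint from the first, so it equals the sibling. The parent then holds the required join.

If a node and its parent in $T_t$ both occur in $T_{t-1}$, its old sibling is contained in its new sibling. Its waiting attribute is then unchanged. Thus each new entry is a new tuple of an old node, a tuple of a new node, or a tuple of a child of a new node. The tree schedule pays for all of these, so the previous case applies.

**Pipelines.** Handle deletions by Lemma 3.2. This takes at most $N$ changes per deleted tuple and per lost result.

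When a tuple $r$ is inserted, root $G$ at its stream. Consider the instance in which that window holds only $r$. The left-deep tree of the pipeline gives a routing of this instance, and hence a certificate $C'$. Let $Y$ be the smallest set that contains $r$ and, with each item that claims a child edge in $C'$, all its neighbors across that edge.

No item of $Y$ points to its parent, since that would be a conflict. By the last property in Lemma 3.3, every tuple of $Y$ lies in a partial result paid for by $r$. So does every value of $Y$.

In the current certificate, let newly created values point to a child stream, where they have no neighbors. Then overwrite the labels on $Y$ with those of $C'$. All marked items are live. Consider neighbors $x,y$, with $y$ on the child side.

- If $x\in Y$, then either $x$ does not claim their edge, or both labels come from $C'$.
- If $x,y\notin Y$, both labels are old.
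- If $x\notin Y$ and $y\in Y$ claims their edge, then $y$ is marked. So $x$ extended beyond this edge already before the insertion. By Lemma 3.1, $x$ does not point along it.

There is no conflict in any case, and we made at most $N$ changes per partial result.

**Semijoin propagation.** Mark the live items. Any other item points along its first child edge with bit 0, or to its parent if there is no such edge.

Suppose $y$ claims the edge to a neighbor $x$ on its parent side. Then $y$ extends beyond all its child edges, so the bit of $x$ for their edge is 1. Thus $x$ claims the edge only if it is live, in which case $y$ is live too. We obtain certificates with at most $N(m+\mathrm{OUT})$ changes in addition to the bit flips. ■

### C. A Lower Bound for Online Certificates

The harmonic argument for uniform task systems [8] shows that some loss growing with $n$ is unavoidable.

*Theorem 3.2:* For $n\ge3$ there is a tree query on which every deterministic online algorithm that holds a certificate after each update can be forced to make $\Omega(\log n)\cdot\mathrm{CERT}$ changes, on arbitrarily long inputs.

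*Proof:* Let $q=n-1$. A central stream has attributes $A_1,\dots,A_q$ and holds $q$ tuples with all values 0. Each $A_j$ belongs to one further stream, which is empty at the start of a phase.

Repeat the following $q-1$ times. Among the attributes whose stream is still empty, take one to which the most central tuples point, and insert the value 0 into its stream. By Lemma 3.1, central tuples can point only to attributes with empty streams. The algorithm therefore makes at least $q(\frac1q+\dots+\frac12)$ changes. End the phase by deleting the inserted tuples.

In hindsight, all central tuples can point to the attribute that is left over. Its value points to the empty stream, and the other values point to the center. This takes $O(q)$ changes per phase. ■

## IV. AN ALGORITHM FOR TREE QUERIES

### A. The RotorJoin Algorithm

Root $G$ at $R_1$ and fix a cyclic order of the edges at each node. These choices are arbitrary. The algorithm keeps a labeling and restores it to a certificate in one *round* per update.

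Turning pointers cannot by itself remove the conflicts inside a true result. To recognize results, an item may *flag* its child edges during a round. It is *grounded* if it is marked or all its child edges are flagged. In particular, items at leaves are always grounded. Figure 1 gives the algorithm.

```
insertion of r: create r and its new values, pointing along any edges;
deletion of r:  report the results containing r; apply Lemma 3.2;

while some x, y are in conflict across e, with y on the child side
    if y is grounded
        if x is marked
            mark y;
        else
            flag e at x;
            if x is at the root and is now grounded, mark x;
    each of x, y that is unmarked turns to its next edge;

clear all flags;
insertion of r: report the results containing r;
```

Fig. 1. Pseudo code for one round of RotorJoin

By induction on the steps of the loop, an item extends beyond each edge it has flagged, and every marked item is live. Hence a round that terminates leaves a certificate.

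### B. Running Time

*Lemma 4.1:* Every round terminates, and the loop makes $O(n\cdot\mathrm{CERT})$ steps in total.

*Proof:* Fix optimal certificates $C_1,\dots,C_m$, and let $\Delta_t$ be their number of changes at update $t$. We proceed by induction on the rounds.

In round $t$ we assign each unmarked item a *target* edge. For an item that is not live, the target is its pointer in $C_t$. Call an item *late* if it is live but unmarked when the loop starts. A late item was absent or not live before the update, so there are at most $\Delta_t$ of them.

Until a late item is grounded, its target is a child edge that it never flags in this round. If it flags them all, the target is instead the last one to receive its flag. This is well defined even for an infinite round. Once the item is grounded, its target is its parent edge. A grounded item at the root is marked immediately and needs no target.

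For an edge $e$ at a node $v$, let $b(v,e)$ be the number of nodes on the far side of $e$. Then

$$
\sum_{e\text{ at }v} b(v,e)=N-1,\qquad b(u,e)+b(v,e)=N\quad\text{for }e=uv.\tag{2}
$$

For an unmarked item $x$ at $v$, let $\phi(x)$ be the sum of $b(v,f)$ over the edges $f$ that its pointer must leave to reach its target. So $0\le\phi(x)<N$. Let $\Phi$ be the sum of $\phi$ over all unmarked items. By (2), turning away from $e$ changes $\phi(x)$ by

$$
-b(v,e)+(N-1)\cdot[\,e\text{ is the target of }x\,].\tag{3}
$$

At the start of round $t$, every item that is created, unmarked or given a new target is counted in $\Delta_t$. So $\Phi$ rises by at most $N\Delta_t$.

Call a step *special* if it grounds or marks a late item. There are at most $2\Delta_t$ special steps, and each raises $\Phi$ by at most $2N$. Other steps change no marks or targets.

We claim that in any other step, at least one of $x,y$ is unmarked and has a target different from $e$. Suppose not.

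**Case 1:** At least one of $x,y$ is not live. Then both claim $e$ in $C_t$, and they are not both marked there. This is a conflict in $C_t$.

**Case 2:** Both are live. Then $y$ is marked or has its parent edge as target, so it is grounded. If $x$ is marked, the step marks $y$. Otherwise the target of $x$ is the child edge $e$, and the step flags it. By the choice of target, this grounds $x$. Either way the step is special.

This proves the claim. If only one item turns in such a step, (3) shows that $\Phi$ drops by at least 1. If both turn, (2) and (3) show that $\Phi$ changes by at most $-N+(N-1)=-1$.

The potential starts at 0 and is never negative. Hence there are at most $5N\sum_t\Delta_t$ steps that are not special. ■

*Theorem 4.1:* On every update sequence for a tree query, RotorJoin is correct and runs in time $O(n(\mathrm{CERT}+\mathrm{OUT}))$. It uses $O(n)$ additional words per tuple currently in the windows.

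*Proof:* For each value and each of its streams, keep two doubly linked lists. One holds the marked neighbors in that stream, and the other holds the unmarked neighbors pointing to the value. Whether this value and stream have a conflict can be read in constant time from the label of the value and the two lists. We keep a list of the pairs that do.

Turning a pointer affects $O(1)$ lists. Flags are counted at each item and cleared from a log, at constant cost per step. Creating, removing, marking or unmarking an item takes $O(n)$ time, including the search for further items to unmark. Each such event is a change in every sequence of certificates, by Lemma 3.1.

When results are reported, the marked items are exactly the live ones. If $r$ is marked, backtracking from $r$ through marked neighbors never meets a dead end, and it takes $O(n)$ time per result. Lemma 4.1 now gives the time bound.

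An item takes space proportional to the degree of its node. The degrees of a stream and of its attributes sum to $O(n)$, which gives the space bound. ■

Theorems 3.1 and 4.1 together give the following.

*Corollary 4.1:* On every update sequence for a tree query, RotorJoin runs in time $O(n^2)$ times the least cost of any tree schedule without cross products, routing schedule, choice of pipelines, or semijoin propagation.

## V. ADAPTIVE PROCESSING OF ARBITRARY QUERIES

We now allow cycles, cross products and projections. The idea is again to change both sides of a conflict. When an active task needs an inactive one, we activate the second and deactivate the first.

### A. Programs and Plans

A *program* is a finite list of *views*. A view $P$ has a schema, a subset $\mathrm{key}(P)$ of that schema, and one or more *rules*

$$P=\pi(P_1\bowtie P_2).$$

Here $\pi$ projects onto the schema of $P$, with set semantics. The operands are windows or earlier views, and windows have empty keys. We require that $\mathrm{key}(P_1)\subseteq\mathrm{key}(P)$, and that each attribute of $\mathrm{key}(P_2)$ lie in $\mathrm{key}(P)$ or in the schema of $P_1$. A key only selects a part of a view and need not identify a tuple.

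All rules of a view must define the same relation on every database. The last view is the query, and its key is empty. Windows have height 0, and a view has height one more than its highest operand. Let $c$ be the total number of rules and $h$ the greatest height.

For Example 2, take a view $W$ with key $\{A,B\}$ and the two rules $R_2\bowtie R_3$ and $R_3\bowtie R_2$. The query is $R_1\bowtie W$. More generally, a program can list every projection of every sub-join with every key, together with all valid rules over smaller sets of streams. Its parameters $c$ and $h$ still depend only on the query.

A program gives rise to three kinds of *tasks*.

- A *slice* $(P,k)$ fixes a value $k$ of the key. Its *content* is the set of tuples of $P$ that agree with $k$.
- A *scan* $(P,k,\rho)$ also fixes a rule $\rho$. It reads the tuples of $P_1$ that agree with $k$.
- A *probe* $(P,k,\rho,u)$ reads the tuples of $P_2$ that agree with $k$ and $u$. It is *valid* when $u$ is one of the tuples read by its scan.

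Scans and probes are *readers*. By the conditions on keys, everything a reader reads lies in one slice or one window, called its *source*. A *match* consists of a probe and a tuple $v$. It is *valid* when the probe is valid and reads $v$. Under any one rule, the projections of the valid matches form the content of the slice.

*Definition 5.1:* A *plan* gives a finite set $Z_t$ of tasks after each update, with $Z_0=\emptyset$, such that for $t\ge1$:

1) $Z_t$ contains the slice of the query, and all its probes are valid;
2) with each slice, it contains at least one scan of that slice;
3) with each scan, it contains all valid probes of that scan;
4) with each reader, it contains the source, unless the source is a window.

Its cost is $m+\sum_t|Z_t\setminus Z_{t-1}|$ plus a charge for matches. A match costs 1 for each maximal interval of its validity during which its probe is ever in the plan.

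A plan may use different rules for different keys, change them at any time, and keep slices that are not currently needed.

### B. The RelayJoin Algorithm

Each task is *on* or *off*. All are initially off, and they are allocated when first touched. A slice has a *table*, which starts empty and may be out of date. The table of a window is the window itself.

A reader holds copies of some of the agreeing tuples in the table of its source. It is *behind* if it lacks one of them. The copies held by a scan are its *stored probes*, and those held by a probe are its *stored matches*. The *output* of a scan is the set of projections of the stored matches of its stored probes.

When a tuple leaves a table, all its copies are discarded. A discarded probe is switched off and loses its matches.

After applying an update to its window, the algorithm makes the moves of Figure 2 until none applies. Move M1 has the highest priority and M7 the lowest. Among M2–M6, it takes the earliest view to which one of them applies, and then the move with the lowest number.

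```
M1  a reader is on and its source is a slice that is off:
        switch the reader off and the source on;
M2  a reader is on and behind:
        copy one tuple (a new probe is off); switch the reader off;
M3  a scan is on and one of its stored probes is off:
        switch the scan off and that probe on;
M4  a slice is on and all its scans are off:
        switch the slice off and all its scans on;
M5  a slice and one of its scans are on, and a tuple of the
    output is missing from the table:
        append the tuple to the table; switch the slice off;
M6  a slice and one of its scans are on, and a tuple of the
    table is missing from the output:
        delete the tuple from the table;
M7  the slice of the query is off:
        switch it on;
```

Fig. 2. Moves of RelayJoin

*Lemma 5.1:* Suppose that M1 does not apply, and that none of M2–M6 applies to a view earlier than $P$. Then every reader of $P$ that is on has a source with a correct table. If M2 and M3 do not apply to $P$ either, every scan of $P$ that is on has the correct output. If in addition M4–M6 do not apply to $P$, every slice of $P$ that is on has a correct table.

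*Proof:* Use induction on the list of views. The source of a reader that is on is a window or an earlier slice that is on, which gives the first statement.

If M2 and M3 do not apply, a scan that is on stores exactly its valid probes. These are all on, and they store exactly their valid matches. This gives the second statement.

If M4–M6 do not apply, a slice that is on has a scan that is on, and its table equals the output of that scan. ■

Consequently, M2 and M5 add only tuples that currently belong to the relation concerned, and M6 deletes only tuples that do not. Probes and matches are discarded only while they are invalid. In a round that terminates, the changes to the table of the query are exactly the results gained and lost, and the algorithm reports them.

### C. Running Time

*Theorem 5.1:* For every program, every update sequence and every plan for that sequence, RelayJoin is correct and runs in time $O((4c)^{h+1})$ times the cost of the plan.

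*Proof:* Let $L$ be the cost of the plan and $K=(4c)^h$. For a view of height $j$, give its tasks the weights

$$\theta(\text{probe})=(4c)^{j-1}+1,\qquad \theta(\text{scan})=(4c)^{j-1}+2,\qquad \theta(\text{slice})=(4c)^j.$$

All weights are at most $K$. Let $U$ be the set of tasks that are on. During round $t$, define

$$\Phi=\sum_{x\in U\setminus Z_t}\theta(x)+\sum_{x\in Z_t\setminus U}\bigl(K-\theta(x)\bigr).$$

This starts at 0 and is never negative. Replacing $Z_{t-1}$ by $Z_t$ at the start of each round adds at most $2KL$ in total. Discarding a probe does not raise $\Phi$, since an invalid probe is not in $Z_t$. Neither does M7.

Each of M1–M5 switches one task $x$ off and a set $D$ of tasks on, where $D$ may be empty. It changes $\Phi$ by

$$
\Bigl(\sum_{y\in D}\theta(y)-\theta(x)\Bigr)+K\bigl([x\in Z_t]-|D\cap Z_t|\bigr).\tag{4}
$$

The first term is at most $-1$. For M4 this follows from $c((4c)^{j-1}+2)<(4c)^j$, and for the other moves it is immediate.

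For M1, M3 and M4, the second term is at most 0 by Definition 5.1. For M3 we use that the stored probe is valid, by Lemma 5.1. So the second term is positive only for M2 or M5 with $x\in Z_t$. Call these moves *billed*. There are three cases.

**Case 1:** M2 is made at a scan. The new probe is valid and hence lies in $Z_t$. Before it can be created again, it must be discarded at a time when it is invalid and therefore outside the plan. So there is at most one such move each time a probe enters the plan.

**Case 2:** M2 is made at a probe. The probe is in the plan, so the new match is valid. It remains stored throughout this interval of validity, for which the plan pays 1.

**Case 3:** M5 is made at a slice. The plan contains a scan of this slice and all its valid probes. So the appended tuple is the projection of a valid match for which the plan pays. The tuple stays in the table while that match remains valid, so this payment is used at most once in Case 3.

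Thus at most $2L$ moves are billed. By (4), there are at most $4KL$ moves of types M1–M5. Each M6 undoes an M5, and each M7 but the first follows a switching off of the query slice. All rounds therefore terminate, with $O(KL)$ moves in total.

It remains to implement each move and each update in $O(c)$ amortized time. Index each table once for each of the at most $2c$ operand positions in which it is read. The tuples agreeing with a reader then form one linked list, its *bucket*, kept in order of insertion. Readers copy in this order. Their copies always form a prefix of the bucket, so the next tuple is found in constant time. Each tuple is linked to its copies, and discarding a copy is charged to its creation.

A reader that is switched on enters an inspection queue for its view. If it is found not to be behind, it moves to a waiting list at its bucket. It leaves the queue or list when it is switched off. Appending to a bucket returns its waiting readers to their queues. The appended tuple cannot be deleted in the same round, so these readers remain behind until they are switched off. A reader is therefore inspected at most twice each time it is switched on.

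Each slice keeps a list of its readers that are on. Each scan keeps a list of its probes that are off, a count of matches for each output tuple, and the two set differences between its output and the table. These support lists of the other applicable moves for each view. Switching a reader or changing a match costs $O(1)$. Switching a slice, changing a table entry or selecting the next move costs $O(c)$. The total time is $O(cKL)$. ■

*Corollary 5.1:* For every natural join of $n$ streams there is a program with which RelayJoin, on every update sequence, runs in time $2^{O(n^2)}$ times the least cost of any tree schedule. The trees may be bushy and may contain cross products.

*Proof:* Take a view $V_S$ with empty key for each set $S$ of at least two streams, and a rule for each ordered split of $S$. Then $c\le3^n$ and $h=n-1$.

Given a tree schedule, let $Z_t$ hold the slices of the join nodes of $T_t$, with one scan each and its valid probes. A node with the same children as in $T_{t-1}$ keeps its rule. For any other node, either the node or one of its children is absent from $T_{t-1}$, because two nodes of a tree that partition $S$ must be the children of $S$. Use such a child as $P_1$ if there is one, and otherwise use either child.

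The tasks entering at this moment are paid for, up to a constant factor, by the second line of (1) for the node or for that child. A probe entering later corresponds to a new tuple of $P_1$, which the schedule also pays for.

A match is determined by its rule and a tuple of $V_S$. Since identifiers are never reused, it has only one interval of validity. The schedule has paid for that tuple, and $V_S$ has fewer than $2^n$ rules. The plan thus costs $O(2^n)$ times as much as the schedule, and Theorem 5.1 applies. ■

## VI. SEPARATION FROM JOIN TREES

The comparison in Corollary 4.1 has no converse, even for three streams with count-based windows.

*Theorem 6.1:* On the first $m\ge20s^2$ updates of Example 1, whose largest window has size $w=8s^2$, RotorJoin takes time $O(m)$. Every tree schedule, even with cross products, costs $\Omega(m\sqrt w)$. So do all pipelines and semijoin propagation with any root.

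*Proof:* Let the tuples of $X_1\times Y_1$ point to $B$, and those of $X_2\times Y_2$ to $A$. Values in $X_1\cup Y_2$ point to $R_2$, values in $X_2$ to $R_1$, and values in $Y_1$ to $R_3$. Tuples of $R_1$ and $R_3$ have only one edge. This is always a certificate, and no existing item changes its label. Hence $\mathrm{CERT}=O(m)$ and $\mathrm{OUT}=0$, and Theorem 4.1 gives the upper bound.

The windows are full after at most $10s^2$ updates. From then on, each block of four updates includes an arrival at $R_1$ and one at $R_3$.

A join tree has exactly one node with two streams. If this node changes during a block, reading its inputs costs at least $s$. Otherwise it gains at least $s$ tuples. A pipeline forms $2s$ partial results with $R_2$ for each arrival. Under semijoin propagation, at least one edge at $R_2$ is a child edge, and each arrival on that side flips $2s$ bits. Each block therefore costs $\Omega(s)$ in every case. ■

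## VII. FUTURE WORK AND CONCLUSION

We have shown that, up to a factor depending only on the query, a stream join can match the best sequence of join trees without statistics, an optimizer or knowledge of future arrivals. For tree queries and trees without cross products, the factor is $O(n^2)$ and the space is linear in the windows for a fixed query.

Several questions remain. The best deterministic ratio for maintaining certificates lies between $\Omega(\log n)$ and $O(n)$. RelayJoin has a large constant, and its space is bounded only by its running time. Our comparisons concern the stated classes of plans with explicit output. They do not cover all methods based on heavy-light partitioning [1], or the model in which results are enumerated only on request. We have not evaluated either algorithm experimentally, and RotorJoin is the natural candidate for such a study.
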